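# Learning True Objectives without Knowing the Regularizer: Generic Identifiability of Analytic Objectives from a Single Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results in inverse reinforcement learning usually assume that we know how the expert randomizes and how it discounts. We show that a deadline can make both assumptions unnecessary. Consider a finite Markov decision process with known transitions, in which the actions at each state have affinely independent next-state distributions. A single expert has an unknown reward, an unknown discount factor, and an unknown state-dependent regularizer that is real analytic and steep, with negative definite Hessian. For all but countably many discount factors in $(0,1)$ and almost every reward, we find all such experts with the same optimal policy at every state and horizon. The discount factor is identified exactly. The reward and regularizer are identified up to a positive affine transformation if and only if an observability rank condition holds, the same one that Shehab et al. (2024) derived for a known entropy regularizer. For two actions, almost every transition kernel, and bounded analytic perturbations of the entropy, a generic reward can be estimated from $N$ trajectories with error $\exp(-c\sqrt{\log N})$. A two-point lower bound matches this rate up to the constant $c$.

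**Keywords:** Markov decision process, inverse reinforcement learning, identifiability, unknown regularizer

## 1. Introduction

Inverse reinforcement learning (IRL) tries to infer what an agent wants from what it does (Ng and Russell, 2000). The inference requires a model of how preferences become choices, and the usual model is entropy-regularized optimization with a known discount factor. Under this model, a stationary policy determines the reward only up to potential shaping, whereas a finite-horizon policy can determine it up to a constant (Cao et al., 2021; Kim et al., 2021). Shehab et al. (2024) characterized the latter situation by linear algebra. When all states are accessible, their test is the rank of an observability matrix.

The reward certified by this test is the true one only if the behavioral model is right. Real agents need not follow a softmax rule, and IRL is sensitive to such misspecification (Skalse and Abate, 2023). Learning the behavioral model together with the reward has appeared out of reach. Without restrictions, rationality and reward cannot be separated (Armstrong and Mindermann, 2018). Even for an optimizing agent with additive choice noise, stationary behavior on a finite state space only partially identifies the payoffs and the noise (Norets and Tang, 2014).

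We show that the way one expert's behavior changes as a deadline approaches can reveal its entire objective. We make two contributions. First, for analytic regularizers, affinely independent actions, and a generic reward and discount factor, we compute the class of experts that behave identically at all horizons (Theorem 7). Although the unknown is now infinite dimensional, the condition for identifying it is exactly the rank test of Shehab et al. (Corollary 8). Second, for two actions, generic dynamics and a bounded analytic class, we determine what not knowing the regularizer costs in samples (Theorem 11). The discount factor is still learned at a polynomial rate, while the rate for the reward becomes $\exp(-\Theta(\sqrt{\log N}))$.

## 2. Preliminaries

### 2.1. Notation

We write $e_s$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\operatorname{ran}$ for the range of a linear map. Transposition never includes complex conjugation. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change from line to line.

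### 2.2. Regularized Markov Decision Processes

Our Markov decision process (MDP) has $n\ge2$ states and $p+1\ge2$ actions, with known transition matrices $P_0,\dots,P_p$. We record an action distribution by the probabilities of actions $1,\dots,p$, which form a point of
$$\Delta=\{y\in\mathbb R^p: y\ge0,\ \mathbf 1^\top y\le1\}.$$
Let $D_s\in\mathbb R^{p\times n}$ have as its $a$-th row the $s$-th row of $P_a-P_0$, and let $D$ stack all the $D_s$. Thus $\operatorname{rank}D_s=p$ means that the next-state distributions at $s$ are affinely independent. A decision rule $u=(u_s)_s$ has transition matrix
$$L^u=P_0+\sum_s e_su_s^\top D_s .$$
We also use this formula for arbitrary $u_s\in\mathbb C^p$. The matrix of the uniform rule is denoted by $L$.

**Definition 1 (Regular Regularizer)** *A regularizer $\Omega=(\Omega_s)_s$ is regular if each $\Omega_s:\Delta\to\mathbb R$ is continuous, vanishes at the vertices, is real analytic with negative definite Hessian in the interior, and is steep: $\|\nabla\Omega_s\|\to\infty$ at the boundary.*

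Examples are the entropy with state-dependent temperatures, Tsallis entropies of index in $(0,1)$, and the regularizer that generates probit choice (see Hofbauer and Sandholm, 2002). Vanishing at the vertices is a normalization that separates $\Omega$ from the reward. For a regular regularizer, $-\nabla\Omega_s$ is an analytic diffeomorphism from the interior of $\Delta$ onto $\mathbb R^p$ (Rockafellar, 1970, Theorem 26.5, and the inverse function theorem).

An *expert* is a pair $(\gamma,U)$, where $\gamma\in(0,1)$ and the *objective* is
$$U_s(y)=\mathbb E_{a\sim y}[r(s,a)]+\Omega_s(y)$$
for a reward $r$ and a regular regularizer $\Omega$. The objective determines both $r$ and $\Omega$. The expert maximizes the expected discounted sum of its objective over $T$ steps, with no terminal reward. Its values satisfy $V_0=0$ and
$$V_{k+1}(s)=\max_{y\in\Delta}\big\{U_s(y)+\gamma(P_0V_k)(s)+\gamma y^\top D_sV_k\big\}.\tag{1}$$
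The maximizer $u_{k,s}$ is unique and interior. At time $t$ the expert uses the rule $u_{T-1-t}$, so its policy for horizon $T$ consists of the first $T$ terms of one sequence $(u_k)_{k\ge0}$. We assume that the policy is observed at every state.

### 2.3. Identifiability and Equivalence Classes

**Definition 2 (Policy Equivalence)** *Two experts are policy equivalent if they have the same rule $u_k$ for every $k\ge0$.*

**Definition 3 (Affine Equivalence)** *Experts $(\gamma,U)$ and $(\hat\gamma,\hat U)$ are affinely equivalent if $\hat\gamma=\gamma$ and there are scalars $\kappa>0$ and $\beta$ with $\hat U_s=\kappa U_s+\beta$ for all $s$.*

Affinely equivalent experts behave identically in every environment, so no behavioral data can separate them.

**Definition 4 (Full Identifiability)** *An expert is fully identifiable if every expert policy equivalent to it is affinely equivalent to it.*

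Define
$$\mathcal O=\begin{bmatrix}D\\DL\\ \vdots\\DL^{n-1}\end{bmatrix},\qquad \mathcal K=\ker\mathcal O .$$
The space $\mathcal K$ contains $\mathbf 1$ and is the largest $L$-invariant subspace of $\ker D$. Since $L^u=L$ on $\ker D$, replacing $L$ by any $L^u$ leaves $\mathcal K$ unchanged.

Suppose that $\gamma$ and an entropy regularizer are known, all states are accessible, and $T>n$. Then the rewards inducing the same policy as $r$ are $r(s,a)+\phi_s$ with $\phi\in\mathcal K$ (Shehab et al., 2024, Corollary 8 and Proposition 23). The reward is therefore determined up to a constant, which is called *strong identifiability*, exactly when $\operatorname{rank}\mathcal O=n-1$.

## 3. Linear Algebraic Characterization of Full Identifiability

### 3.1. Policy-Preserving Equivalence

Once the policy and discount factor are fixed, optimality is a linear condition on the objective. Write $U(u)$ for the vector $(U_s(u_s))_s$.

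**Proposition 5** *A sequence $(u_k)$ of interior rules is the policy of $(\gamma,U)$ if and only if there are vectors $V_k$, with $V_0=0$, such that for all $k$ and $s$*
$$V_{k+1}=U(u_k)+\gamma L^{u_k}V_k,\qquad \nabla U_s(u_{k,s})+\gamma D_sV_k=0.\tag{2}$$

**Proof** The second equation is the first-order condition for the strictly concave problem (1), and the first evaluates its maximum. ■

The *influence graph* is the undirected graph on the states that joins $s$ and $\ell$ whenever $D_sL^ke_\ell\ne0$ for some $k\ge0$. Such an edge means that the action taken at $s$ changes the probability of a later visit to $\ell$. Let $\mathcal C$ be the space of vectors that are constant on each connected component. For $\kappa\in\mathcal C$ and any vector $g$,
$$D_sL^k\operatorname{diag}(\kappa)\,g=\kappa_sD_sL^kg.\tag{3}$$
Taking $g=\mathbf 1$ shows that $\mathcal C\subseteq\mathcal K$.

**Proposition 6** *If $\kappa\in\mathcal C$ has positive entries and $\phi\in\mathcal K$, then $(\gamma,(\kappa_sU_s+\phi_s)_s)$ is policy equivalent to $(\gamma,U)$.*

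**Proof** See Appendix A.1. ■

Our main result is that there is generically no other ambiguity. Call $\gamma\in(0,1)$ *generic* if it is transcendental over the field generated by the transition probabilities. This excludes countably many values.

**Theorem 7** *Suppose that $\operatorname{rank}D_s=p$ for all $s$. Fix any regular regularizer $\Omega$ and any generic $\gamma$. For almost every reward $r$, the experts policy equivalent to $(\gamma,U)$ are exactly*
$$\big(\gamma,(\kappa_sU_s+\phi_s)_s\big),\qquad \kappa\in\mathcal C,\quad \kappa>0,\quad \phi\in\mathcal K .$$

**Proof** See Appendices A.2–A.4. ■

The transition kernel and the regularizer need not be generic. The competing expert may have any discount factor in $(0,1)$, any reward and any regular regularizer.

The proof examines the policy far from the deadline, where it approaches its limit as a sum of geometric sequences. Powers of $\gamma$ sort these sequences according to the order of the nonlinearity that produced them. The first order determines $\gamma$ and, up to scale, the Hessians of the objective. Each higher order determines one more Taylor term. The initial condition $V_0=0$ then reduces the remaining shaping ambiguity to $\mathcal K$.

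### 3.2. Affine Equivalence and Full Identifiability

**Corollary 8** *Let $\gamma$ be generic.*

1. *Suppose that $\operatorname{rank}D_s=p$ for all $s$, and let $\Omega$ be regular. The expert is fully identifiable for almost every reward if and only if $\operatorname{rank}\mathcal O=n-1$.*
2. *In an arbitrary MDP, an entropy-regularized expert is fully identifiable for almost every reward if and only if*
$$\operatorname{rank}\mathcal O=n-1\quad\text{and}\quad\operatorname{rank}D_s=p\ \text{ for all }s.$$

*In both cases, if the condition fails, the expert is not fully identifiable for any reward.*

**Proof** See Appendix A.5. ■

**Remark 9** *Three features of the setting cannot be dropped, even for an entropy-regularized expert.*

- *The deadline: every interior stationary policy is optimal in infinite horizon under every $\gamma$ and $\Omega$ for some reward, by (4) below.*
- *Analyticity: adding to $U_s$ a small smooth bump near a vertex changes the reward and changes no $u_k$.*
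- *Unbounded horizon: adding a small multiple of $\prod_{k<T}\|y-u_{k,s}\|_2^2$ to $U_s$ changes the reward and preserves the policy for horizon $T$.*

### 3.3. Feature-Based Objectives

One finite horizon suffices when the objective is a linear combination of known features, such as finitely many candidate regularizers together with an unrestricted reward.

**Corollary 10** *Let $(\gamma,U)$ satisfy the conclusion of Theorem 7, and let $\mathcal F$ be the linear span of finitely many objectives. There is a finite $T$ such that every expert with objective in $\mathcal F$ and with the same policy for horizon $T$ has the form given in Theorem 7.*

**Proof** Fix $(u_k)$ and eliminate the values from (2). What remains is a sequence of polynomial equations in the competitor's discount factor and its coordinates in $\mathcal F$. By Hilbert's basis theorem, finitely many of them imply the rest. ■

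## 4. Identifiability from Finitely Many Trajectories

In this section there are two actions, so $\Delta=[0,1]$. We assume the following.

**(S)** All initial and transition probabilities are positive, $L$ has distinct nonzero eigenvalues, and $D_sv\ne0$ for every state $s$ and every nonconstant eigenvector $v$ of $L$.

For a positive initial distribution, almost every kernel satisfies (S). Indeed, almost every $L$ has distinct nonzero eigenvalues, and for each such $L$ the last condition excludes finitely many proper subspaces of rows $D_s$. Condition (S) implies both rank conditions of Corollary 8.

Fix $0<\gamma_-<\gamma_+<1$ and $B>0$, and let $\mathcal H$ be the binary entropy. The class $\mathcal E$ consists of the experts with $\gamma\in[\gamma_-,\gamma_+]$ and $U_s=\mathcal H+f_s$, where $f_s$ is holomorphic on the disc $|z-\frac12|<3$ and
$$\sup_{|z-1/2|<3}|f_s(z)|\le B,\qquad \sup_{(0,1)}U_s''\le-1 .$$
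An expert is *interior* if these last two inequalities are strict. The coefficient of $\mathcal H$ fixes the scale, so we measure error by
$$d(U,\hat U)=\inf_{\beta\in\mathbb R}\ \max_{s}\max_{y\in[0,1]}|\hat U_s(y)-U_s(y)-\beta| .$$
This bounds the reward error modulo constants.

We observe $N$ independent trajectories of horizon $T=\lceil\log N\rceil$. The estimator $(\hat\gamma,\hat U)$ is any expert in $\mathcal E$ whose action probabilities lie within $N^{-1/3}$ of the empirical frequencies at all states and times.

**Theorem 11** *Assume (S), and fix a regular $\Omega$ and a generic $\gamma$. For almost every reward such that $(\gamma,U)$ is an interior expert of $\mathcal E$, there are constants $c,C>0$, depending on the MDP, the class and the expert, such that the following hold for all large $N$.*

1. *With probability at least $1-1/N$, the estimator exists and satisfies*
$$|\hat\gamma-\gamma|\le N^{-c},\qquad d(U,\hat U)\le e^{-c\sqrt{\log N}}.$$
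2. *There is an expert in $\mathcal E$ whose reward differs from $r$, modulo constants, by at least $e^{-C\sqrt{\log N}}$, and whose law of $N$ trajectories is within $1/N$ of the true law in total variation at every horizon.*

**Proof** See Appendix B. ■

## 5. Grid World Examples

Consider a $q\times q$ grid with wrap-around, $q\ge3$, and four compass moves. A move succeeds with probability $0.9$. Otherwise the agent lands uniformly on its own cell or one of the four neighbors. The neighbors are distinct, so $\operatorname{rank}D_s=3$. Each cell influences its neighbors, so the influence graph is connected. A function belongs to $\ker D$ exactly when it is constant on the four neighbors of every cell.

If $q$ is odd, such functions are constant. A generic expert is then fully identifiable, even if it uses a different unknown regular regularizer in every cell.

If $q$ is even, they are the functions of the checkerboard color, and $L$ preserves them. For a generic expert, Theorem 7 still determines the discount factor, and it determines the regularizer up to scale. The only ambiguity beyond affine equivalence is a bonus for one color.

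## 6. Related Works

The closest work is Shehab et al. (2024), from which we take the matrix $\mathcal O$ and the view of the inverse problem as a linear system in rewards and values. That paper, like Cao et al. (2021), Kim et al. (2021) and Rolland et al. (2022), fixes the entropy regularizer. Schlaginhaufen and Kamgarpour (2023) allow a general but known regularizer. For the entropy and linear rewards, Schlaginhaufen and Kamgarpour (2026) obtain parameter error of order $N^{-1/2}$. Theorem 11 shows how this rate changes when the regularizer must also be learned.

In dynamic discrete choice, the regularizer corresponds to the distribution of payoff shocks; see Rawat and Rust (2026) for a survey. Magnac and Thesmar (2002) show that this distribution and the discount factor are not identified without restrictions. Stationary models with finitely many states are only set identified when the distribution is unknown (Norets and Tang, 2014; Norets and Shimizu, 2023). Point identification of the distribution has relied on continuous observed variables or payoff restrictions (Aguirregabiria, 2010; Blevins, 2014; Buchholz et al., 2021). With a known distribution, finite-horizon variation has been used to identify discount factors (Bajari et al., 2016) and beliefs (An et al., 2021). To our knowledge, Theorem 7 is the first nonparametric identification of the regularizer from one expert in one finite MDP. Its componentwise scaling is analogous to the product structures that obstruct inverse linear-quadratic control (Jean and Maslovskaya, 2018).

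Several tools in the proofs are classical. The linearity of optimality conditions in an unknown objective is used by Keshavarz et al. (2011). Lemma 12 is a form of Poincaré linearization, close to Cabré et al. (2003) and Kvalheim and Revzen (2021). Lemma 14 is an eigenstructure assignment in the style of Moore (1976), and the distinction between fixed and movable eigenvalues comes from Wang and Davison (1973). Appendix B uses the maximal-term idea of Wiman–Valiron theory (Hayman, 1974).

## 7. Conclusion

For affinely independent actions and analytic regularizers, the rank test for strong identifiability generically certifies the whole objective of an expert observed at all horizons. With two actions and generic dynamics, the objective can be learned from finite data, though more slowly than any power of the sample size. Open questions include the excluded discount factors, the rate for more than two actions, efficient computation of the estimator, and identification of the reward alone when some actions are redundant.

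## References

V. Aguirregabiria. Another look at the identification of dynamic discrete decision processes: An application to retirement behavior. *Journal of Business & Economic Statistics*, 28, 2010.

Y. An, Y. Hu, and R. Xiao. Dynamic decisions under subjective expectations: A structural analysis. *Journal of Econometrics*, 222, 2021.

S. Armstrong and S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*, 2018.

P. Bajari, C. S. Chu, D. Nekipelov, and M. Park. Identification and semiparametric estimation of a finite horizon dynamic discrete choice model with a terminating action. *Quantitative Marketing and Economics*, 14, 2016.

J. R. Blevins. Nonparametric identification of dynamic decision processes with discrete and continuous choices. *Quantitative Economics*, 5, 2014.

N. Buchholz, M. Shum, and H. Xu. Semiparametric estimation of dynamic discrete choice models. *Journal of Econometrics*, 223, 2021.

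X. Cabré, E. Fontich, and R. de la Llave. The parameterization method for invariant manifolds I. *Indiana University Mathematics Journal*, 52, 2003.

H. Cao, S. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.

W. K. Hayman. The local growth of power series: A survey of the Wiman–Valiron method. *Canadian Mathematical Bulletin*, 17, 1974.

J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70, 2002.

F. Jean and S. Maslovskaya. Inverse optimal control problem: The linear-quadratic case. *IEEE CDC*, 2018.

A. Keshavarz, Y. Wang, and S. Boyd. Imputing a convex objective function. *IEEE International Symposium on Intelligent Control*, 2011.

K. Kim, S. Garg, K. Shiragur, and S. Ermon. Reward identification in inverse reinforcement learning. *ICML*, 2021.

M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 425, 2021.

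T. Magnac and D. Thesmar. Identifying dynamic discrete decision processes. *Econometrica*, 70, 2002.

B. C. Moore. On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment. *IEEE Transactions on Automatic Control*, 21, 1976.

A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

A. Norets and K. Shimizu. Semiparametric Bayesian estimation of dynamic discrete choice models. arXiv:2202.04339, 2023.

A. Norets and X. Tang. Semiparametric inference in dynamic binary choice models. *Review of Economic Studies*, 81, 2014.

P. Rawat and J. Rust. Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior. arXiv:2608.24362, 2026.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.

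A. Schlaginhaufen and M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. *ICML*, 2023.

A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

M. L. Shehab, A. Aspeel, N. Aréchiga, A. Best, and N. Ozay. Learning true objectives: Linear algebraic characterizations of identifiability in inverse reinforcement learning. *L4DC*, 2024.

J. Skalse and A. Abate. Misspecification in inverse reinforcement learning. *AAAI*, 2023.

S.-H. Wang and E. J. Davison. On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18, 1973.

## Appendix A. Proofs

### A.1. Proof of Proposition 6

Let $y^\circ$ be the uniform action distribution and set $g_k=V_{k+1}-\gamma LV_k$. By (2),
$$g_k(s)=U_s(u_{k,s})+\gamma(u_{k,s}-y^\circ)^\top D_sV_k,\qquad V_k=\sum_{j<k}(\gamma L)^{k-1-j}g_j .$$
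Define $\hat V_k=\sum_{j<k}(\gamma L)^{k-1-j}(\operatorname{diag}(\kappa)g_j+\phi)$. Equation (3) and $\phi\in\mathcal K$ give $D_s\hat V_k=\kappa_sD_sV_k$. Hence $\hat V_k$ and $(\kappa_sU_s+\phi_s)_s$ satisfy both equations in (2). ■

### A.2. Asymptotic Expansions

The operator in (1) is a $\gamma$-contraction in the sup norm. Thus $V_k\to\bar V$ and $u_k\to\bar u$, with $\bar u$ interior. Writing $\bar L=L^{\bar u}$, we have
$$\bar V=U(\bar u)+\gamma\bar L\bar V,\qquad\nabla U_s(\bar u_s)+\gamma D_s\bar V=0.\tag{4}$$
Put $x_k=V_k-\bar V$, $\delta_k=u_k-\bar u$, $Q_s=-\nabla^2\Omega_s(\bar u_s)$, and
$$b_s(\delta)=U_s(\bar u_s+\delta)-U_s(\bar u_s)-\nabla U_s(\bar u_s)^\top\delta .$$
Subtracting (4) from (2) gives
$$x_{k+1}=\gamma L^{u_k}x_k+b(\delta_k),\qquad\nabla b_s(\delta_{k,s})+\gamma D_sx_k=0.\tag{5}$$

We read (5) in the quotient $X=\mathbb R^n/\mathcal K$, with the quotient norm. The second equation expresses $\delta_k$ as an analytic function of $x_k$. Therefore $x_{k+1}=G(x_k)$, where $G:X\to X$ is analytic, $\|G(x)\|\le\gamma\|x\|$, and $G$ depends on $r$ only through $\bar u$. Its derivative at zero is the map $A$ induced by $\gamma\bar L$. Let $Y=\operatorname{ran}A^n$, and let $\Pi$ project onto $Y$ along $\ker A^n$.

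A *frequency of degree $j$* is a product of $j$ nonzero eigenvalues of $A$, with repetition allowed. Call $\bar u$ *nonresonant* if frequencies of different degrees are always distinct. This holds when $\gamma$ is transcendental over the field generated by the transition probabilities and $\bar u$, because a frequency of degree $j$ is $\gamma^j$ times a nonzero element algebraic over that field. For generic $\gamma$, almost every $\bar u$ has this property, since each of the countably many possible algebraic relations is a nonzero polynomial equation in $\bar u$.

**Lemma 12** *Let $\bar u$ be nonresonant. There are an analytic map $\Phi:X\to Y$ with derivative $\Pi$ at zero, and homogeneous polynomials $\Theta_j:Y\to X$ of degree $j$ with $\Theta_1(z)=z$, such that every orbit of $G$ satisfies, for every $J$,*
$$x_k=\sum_{j=1}^J\Theta_j(A^k\xi)+O(\gamma^{(J+1)k}),\qquad\xi=\Phi(x_0).$$

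**Proof** We solve $\Theta\circ A=G\circ\Theta$ and $\Phi\circ G=A\Phi$ in formal power series with the stated linear parts. At degree $j\ge2$, this requires inverting $Z\mapsto Z\circ A-AZ$ on homogeneous maps $Y\to X$, respectively $X\to Y$. Each eigenvalue of this operator is a product of $j$ eigenvalues of $A$ minus an eigenvalue of $A$, and at least one of these two terms is nonzero. By nonresonance, both series exist and are unique. The series $\Phi\circ\Theta$ commutes with $A$, so the same argument shows that it is the identity.

Let $\Phi_{\le J}$ denote truncation, and let $A^{-1}$ be the inverse of $A$ on $Y$. On a small complex ball, in a suitable norm, $G$ contracts by a factor $\gamma_1<1$. Moreover $\Phi_{\le J}(G(x))-A\Phi_{\le J}(x)=O(\|x\|^{J+1})$. If $\gamma_1^{J+1}\|A^{-1}\|<1$, the maps $A^{-k}\Phi_{\le J}\circ G^k$ therefore converge uniformly on this ball. The limit is analytic, has linear part $\Pi$, and solves $\Phi\circ G=A\Phi$. Its Taylor series is thus the formal solution. Extend it to $X$ by $\Phi=A^{-k}\Phi\circ G^k$.

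Now fix any $J$. Set $y_k=\Theta_{\le J}(A^k\xi)$ and $w_k=x_k-y_k$. Up to errors $O(\gamma^{(J+1)k})$, we have $G(y_k)=y_{k+1}$ and $\Phi(y_k)=A^k\xi=\Phi(x_k)$. Up to such errors, it follows that $w_{k+1}=Aw_k+o(\|w_k\|)$ and $\Pi w_k=o(\|w_k\|)$. Hence
$$w_{k+1}=A(I-\Pi)w_k+o(\|w_k\|)+O(\gamma^{(J+1)k}).$$
The map $A(I-\Pi)$ is nilpotent, so its operator norm is below $\gamma^{J+1}/2$ for a suitable norm. This gives $w_k=O(\gamma^{(J+1)k})$. ■

Fix $\xi\in Y$. A vector sequence $(z_k)_{k\ge k_0}$ is *expandable* if there are homogeneous polynomials $Z_j$ of degree $j$ such that, for every $J$,
$$z_k=\sum_{j=1}^JZ_j(A^k\xi)+O(\gamma^{(J+1)k}).\tag{6}$$
Its *part of degree $j$* is the sequence $z^{(j)}=(Z_j(A^k\xi))_{k\ge0}$. These parts lie in a finite-dimensional space $\mathcal Z_j$, on which we fix a norm. Shifts and analytic maps vanishing at zero preserve expandability, and the new parts are found by substituting power series. In particular, $(x_k)$ and $(\delta_k)$ are expandable.

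**Lemma 13** *Let $\bar u$ be nonresonant. If $z$ is expandable and $\|z_k\|\le\varepsilon\le1$ for all $k\ge k_0$, then $\|z^{(j)}\|\le C\sqrt\varepsilon$. For fixed $j$ and $k_0$, the constant depends on $z$ only through the constant in (6) for one value of $J$. In particular, the parts of an expandable sequence are unique.*

**Proof** The shift acts on $\mathcal Z_j$, and its eigenvalues there are frequencies of degree $j$. It is thus invertible, so there are $\sigma\in(0,1)$ and an integer $d$ with
$$\|y\|\le C\sigma^{-k}\max_{0\le l<d}\|y_{k+l}\|\qquad(y\in\mathcal Z_j,\ k\ge0).$$
Choose $J\ge j$ with $\gamma^{J+1}\le\sigma^2$. By nonresonance, some polynomial in the shift is the identity on $\mathcal Z_j$ and zero on every other $\mathcal Z_i$ with $i\le J$. Applying it to (6) gives $\|z^{(j)}\|\le C\sigma^{-k}(\varepsilon+\sigma^{2k})$ for $k\ge k_0$. Take $\sigma^{2k}$ comparable to $\varepsilon$, or let $k\to\infty$ if $\varepsilon=0$. ■

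### A.3. Generic Eigenstructure

In this subsection $\operatorname{rank}D_s=p$ for all $s$. The first lemma supplies points at which certain polynomials do not vanish. These points need not be probability distributions.

**Lemma 14** *Fix a state $s_0$ and a real diagonal $p\times p$ matrix $\Lambda$ with no diagonal entry equal to one. There are $W\in\mathbb R^{n\times p}$ and a real $u$ such that $u_{s_0}=0$, every $D_sW$ is invertible, and $L^uW=W\Lambda$.*

**Proof** Almost every $W$ makes all $D_sW$ invertible. Adding $t\mathbf 1$ to column $i$ leaves these matrices unchanged and adds $t(\Lambda_{ii}-1)\mathbf 1$ to column $i$ of $W\Lambda-P_0W$. We can therefore make row $s_0$ of $W\Lambda-P_0W$ vanish. Now set $u_s^\top=e_s^\top(W\Lambda-P_0W)(D_sW)^{-1}$. ■

**Lemma 15** *For almost every $\bar u$, the following hold for all $\xi\in Y$ outside countably many proper algebraic subsets of $Y$.*

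1. *The vector $\xi$ has a nonzero component in each generalized eigenspace of $A|_Y$.*
2. *For each $s$, no nonzero homogeneous polynomial on $\mathbb R^p$ vanishes at all the points $D_s\bar L^k\xi$, $k\ge0$. In particular, $Y\ne0$.*

**Proof** The first property excludes finitely many proper subspaces. For the second, fix $s$ and a degree, and let $d$ be the number of monomials of that degree. Evaluate them at $D_s(L^u)^{n+k}\zeta$ for $0\le k<d$. The determinant of the resulting matrix is a polynomial in $(u,\zeta)$.

Apply Lemma 14 with distinct primes on the diagonal of $\Lambda$, and take $\zeta=W\mathbf 1$. After the change of coordinates $D_sW$, the matrix is a scaled Vandermonde matrix with distinct nodes. The polynomial is therefore nonzero, and for almost every $\bar u$ it remains nonzero as a polynomial in $\zeta$. It depends only on $\bar L^n\zeta$ modulo $\mathcal K$. Since $A^nY=A^nX$, its restriction to $Y$ is nonzero. ■

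The polynomial $\chi(\lambda,u)=\det(\lambda I-L^u)$ has degree at most one in each coordinate of $u$. Factor it over $\mathbb C$ into irreducible polynomials monic in $\lambda$. A factor that involves $u$ cannot be repeated. We call its roots *movable* eigenvalues, and write $v_\mu$ for an eigenvector of $\mu$.

**Lemma 16** *On an open set $\mathcal G$ of interior rules of full measure, the movable eigenvalues are simple and nonzero. Moreover, for any states $s$ and $\ell$, the space $\mathbb C^p$ is spanned by those $D_\ell v_\mu$ for which $\mu$ is movable and $\nabla_{u_i}\mu\ne0$ for some $i\ne s$.*

**Proof** Let $f$ be a factor involving a coordinate $t$ of $u$. It divides none of $\partial_\lambda\chi$, $\lambda$ and $\partial_tf$, so its resultants with them in $\lambda$ are nonzero polynomials in $u$. Where these do not vanish, the roots of $f$ are simple nonzero roots of $\chi$ and have nonzero derivative in $t$.

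Let $q(\lambda,u_s)$ be the product, with multiplicities, of the factors that involve no $u_i$ with $i\ne s$. The range of $q(L^u,u_s)$ lies in the span of the eigenvectors belonging to the other factors. It therefore suffices that $D_\ell\,q(L^u,u_s)$ have rank $p$. This holds at the point given by Lemma 14 with $s_0=s$ and $q(\Lambda,0)$ invertible. Hence it holds outside a proper algebraic set. ■

The next lemma says that the eigenvectors can split into orthogonal groups only along components of the influence graph.

**Lemma 17** *For almost every $\bar u\in\mathcal G$ the following holds. Suppose that the movable eigenvalues are partitioned into sets $\mathcal M_1,\mathcal M_2$ with*
$$(D_sv_\mu)^\top Q_s^{-1}D_sv_\nu=0\qquad\text{for all }s,\ \mu\in\mathcal M_1,\ \nu\in\mathcal M_2.\tag{7}$$
*Let $E_s^j=\operatorname{span}\{D_sv_\mu:\mu\in\mathcal M_j\}$ and $S_j=\{s:E^j_s=\mathbb C^p\}$. Then $S_1,S_2$ partition the states, and no edge of the influence graph joins them.*

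**Proof** Cover $\mathcal G$ by countably many balls near which the movable eigenvalues and their eigenvectors are holomorphic in $u$. For a given ball and partition, the analytic equations (7) hold either on a null set or throughout the ball. We may assume the latter.

By Lemma 16, $E_s^1+E_s^2=\mathbb C^p$. The two spaces are orthogonal for a nondegenerate bilinear form, so the sum is direct and the annihilator of $E_s^2$ is $Q_s^{-1}E_s^1$. Their dimensions are lower semicontinuous and sum to $p$. The dimensions, and hence $S_1$ and $S_2$, are thus constant on the ball.

*Step 1.* We claim that, at every $u$ in the ball,
$$z^\top D_s(L^u)^ke_\ell=0\quad\text{if }z\in Q_s^{-1}E^1_s,\ \ \ell\ne s,\ \ E^2_\ell\ne0,\ \ k\ge0.\tag{8}$$
It suffices to take $z=Q_s^{-1}D_sv_\mu$ with $\mu\in\mathcal M_1$. Lemma 16 gives $\nu\in\mathcal M_2$ and $i_0\ne s$ with $D_\ell v_\nu\ne0$ and $\nabla_{u_{i_0}}\nu\ne0$. Let $w^\top$ be the left eigenvector of $\nu$ with $w^\top v_\nu=1$. Then $\nabla_{u_{i_0}}\nu=w_{i_0}D_{i_0}v_\nu$. Hence the set $\mathcal I=\{i\ne s:D_iv_\nu\ne0\}$ contains $\ell$ and $i_0$, and $w_{i_0}\ne0$.

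For $i\in\mathcal I$, use the direct sum to choose $a_i\in\mathbb C^p$ with $a_i^\top D_iv_\mu=0$ and $a_i^\top D_iv_\nu=1$. Let $f$ be any vector supported on $\mathcal I$ with $w^\top f=1$. For $\lambda\ne\nu$ close to $\nu$, define
$$v(\lambda)=(\lambda-\nu)(\lambda I-L^u)^{-1}f,\qquad u_i(\lambda)=u_i+\frac{(\lambda-\nu)f_i}{a_i^\top D_iv(\lambda)}\,a_i\quad(i\in\mathcal I),$$
and leave the other $u_i$ unchanged. As $\lambda\to\nu$, we have $v(\lambda)\to v_\nu$ and $u(\lambda)\to u$. By construction,
$$L^{u(\lambda)}v(\lambda)=\lambda v(\lambda),\qquad L^{u(\lambda)}v_\mu=\mu v_\mu .$$
Equation (7) at state $s$ extends holomorphically in the variables $u_i$, $i\ne s$, and $Q_s$ has not changed. Thus $z^\top D_s(\lambda I-L^u)^{-1}f=0$ near $\nu$, and hence identically in $\lambda$. The admissible vectors $f$ span all vectors supported on $\mathcal I$, including $e_\ell$. Expanding at $\lambda=\infty$ proves (8). The same statement holds with the indices 1 and 2 exchanged.

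*Step 2.* Fix $s$, and let $N_j$ be the space of $z$ for which $z^\top D_s$ is supported on $S_j\cup\{s\}$. It is defined by real equations independent of $u$. By (8) with $k=0$, we have $Q_s^{-1}E_s^j\subseteq N_j$. If $z\in N_1\cap N_2$, then $z^\top D_s$ is supported on $\{s\}$ and sums to zero, so $z=0$. Counting dimensions gives $Q_s^{-1}E_s^j=N_j$. The spaces $E_s^1,E_s^2$ are the annihilators of $N_2,N_1$, so they too are real and independent of $u$.

The inverse of $-\nabla\Omega_s$ has Jacobian $Q_s^{-1}$. This Jacobian maps $E^j_s$ into $N_j$ on an open set, and by analyticity on all of $\mathbb R^p$. The inverse map is therefore a product of two maps, and its image, the interior of $\Delta$, is a product of sets of dimensions $d=\dim E_s^1$ and $p-d$. If $0<d<p$, then $\Delta$ has at least $(d+1)(p-d+1)>p+1$ extreme points, which is false. Hence $s\in S_1\cup S_2$.

*Step 3.* If $s\in S_1$ and $\ell\in S_2$, or conversely, (8) gives $D_s(L^u)^ke_\ell=0$ on the ball. This expression is polynomial in $u$, so it also vanishes at the uniform rule. ■

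### A.4. Proof of Theorem 7

Proposition 6 gives one inclusion. We prove the other.

*Step 0: the exceptional rewards.* For almost every $\bar u$, nonresonance and Lemmas 15–17 hold. Given such a $\bar u$, the vector $\xi=\Phi(-\bar V)$ is analytic in $\bar V$, with surjective derivative at zero. It therefore satisfies Lemma 15 for almost every $\bar V$. The construction of $\Phi$ by linear algebra and limits is Borel in $\bar u$, so Fubini's theorem shows that the exceptional pairs $(\bar u,\bar V)$ form a null set. For fixed $\gamma$ and $\Omega$, equations (4) express $r$ as a smooth function of $(\bar u,\bar V)$, between spaces of the same dimension $n(p+1)$. The exceptional rewards thus form a null set.

Fix a reward outside this set, and let $(\hat\gamma,\hat U)$ be policy equivalent to $(\gamma,U)$. It has the same $\bar u$ and $\delta_k$, and it satisfies (5) with its own $\hat\gamma$, $\hat b$ and $\hat x_k$.

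*Step 1: the sequence $\hat x_k$ is expandable.* Iterating (5) expresses
$$\hat\gamma^{\,i+1}DL^{u_{k+i-1}}\cdots L^{u_k}\hat x_k,\qquad 0\le i<n,$$
as analytic functions of $\delta_k,\dots,\delta_{k+n-1}$ that vanish at zero. When these arguments are zero, the stacked coefficient matrix is injective on $X$, by the definition of $\mathcal K$. It has an analytic left inverse nearby. Thus, for large $k$,
$$\hat x_k=R(\delta_k,\dots,\delta_{k+n-1})\quad\text{in }X,\tag{9}$$
where $R$ is analytic and $R(0)=0$.

*Step 2: the discount factor.* The degree-one parts of (5) are
$$\hat x^{(1)}_{k+1}=\hat\gamma\bar L\hat x^{(1)}_k,\qquad\hat Q_s\delta^{(1)}_{k,s}=\hat\gamma D_s\hat x^{(1)}_k .$$
For the true expert they give $Q_s\delta^{(1)}_{k,s}=\gamma D_sA^k\xi$. With $M_s=\hat Q_sQ_s^{-1}$ and $\hat\xi=\hat x_0^{(1)}$, we obtain
$$\hat\gamma^{\,k+1}D_s\bar L^k\hat\xi=\gamma^{k+1}M_sD_s\bar L^k\xi\qquad\text{for all }s,k.\tag{10}$$
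Let $\Sigma\neq\emptyset$ be the set of nonzero eigenvalues of $\bar L$ on $X$. Each $M_s$ is invertible, and no nonzero vector in the complexification of $X$ is annihilated by all $D\bar L^k$. By Lemma 15(1), every frequency in $\gamma\Sigma$ therefore occurs on the right of (10) for some $s$. Hence $\gamma\Sigma\subseteq\hat\gamma\Sigma$. Comparing the largest moduli and the smallest moduli gives $\hat\gamma=\gamma$.

*Step 3: the Hessians.* The eigenvalues of $L^u$ on $\mathcal K$ do not depend on $u$. Since the movable eigenvalues are simple and nonzero, they belong to $\Sigma$, and $\xi$ has a nonzero component along each $v_\mu$. The spectral projection onto $v_\mu$ is a polynomial in $\bar L$. Applying it in (10) gives numbers $t_\mu$, independent of $s$, with
$$M_sD_sv_\mu=t_\mu D_sv_\mu .$$
The matrix $Q_s^{-1}M_s$ is symmetric, so $(D_sv_\mu)^\top Q_s^{-1}D_sv_\nu=0$ whenever $t_\mu\ne t_\nu$. Apply Lemma 17 to $\mathcal M_1=\{\mu:t_\mu=t\}$ for each value $t$. It follows that $M_s=\kappa_sI$ with $\kappa\in\mathcal C$. Since $\hat Q_s=\kappa_sQ_s$, we have $\kappa>0$.

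*Step 4: the higher Taylor terms.* By Proposition 6, the expert $(\gamma,(\kappa_sU_s)_s)$ also satisfies (5). Subtract its solution from $(\hat b,\hat x)$ to obtain an expandable solution $(\tilde b,\tilde x)$. The functions $\tilde b_s=\hat b_s-\kappa_sb_s$ have no Taylor terms of order at most two. In degree one, (5) gives $\tilde x^{(1)}_{k+1}=A\tilde x^{(1)}_k$ and $D\tilde x_k^{(1)}=0$, so $\tilde x^{(1)}=0$.

Let $i\ge2$. Suppose that $\tilde b$ has no terms of order at most $i$ and that $\tilde x$ has no parts of degree below $i$. The first equation of (5) gives
$$\tilde x^{(i)}_{k+1}-A\tilde x^{(i)}_k=0 .$$
No frequency of degree $i$ is an eigenvalue of $A$, so $\tilde x^{(i)}=0$. Let $g_s$ be the term of order $i+1$ in $\tilde b_s$. The second equation of (5) now gives
$$0=\nabla g_s\big(\delta^{(1)}_{k,s}\big)=\gamma^{i(k+1)}\,\nabla g_s\big(Q_s^{-1}D_s\bar L^k\xi\big)\qquad(k\ge0).$$
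Lemma 15(2) yields $g_s=0$. By induction and analyticity, $\tilde b=0$. Thus every $\hat U_s-\kappa_sU_s$ is affine.

*Step 5: the affine terms.* The difference $(\hat U_s-\kappa_sU_s)_s$ solves the linear system (2), with values $\tilde V_k\in\mathbb R^n$ and $\tilde V_0=0$. The equation at $k=0$ shows that its gradient is zero, so it is a constant $\phi_s$ at each state. Then $D\tilde V_k=0$ and $\tilde V_{k+1}=\phi+\gamma L\tilde V_k$ for all $k$. Consequently $\gamma^kDL^k\phi=D(\tilde V_{k+1}-\tilde V_k)=0$, that is, $\phi\in\mathcal K$. ■

### A.5. Proof of Corollary 8

If $\operatorname{rank}\mathcal O=n-1$, then $\mathcal C=\mathcal K=\operatorname{span}\{\mathbf 1\}$, and Theorem 7 gives sufficiency in both parts. Otherwise $\mathcal K$ contains a nonconstant vector, and Proposition 6 rules out full identifiability.

It remains to treat an entropy-regularized expert when $z^\top D_s=0$ for some $s$ and $z\ne0$. By (2), the nonzero function $\psi=z^\top\nabla U_s$ vanishes at every $u_{k,s}$. It is affine in the logarithms of the action probabilities $\pi_0,\dots,\pi_p$. Hence $f=(\prod_a\pi_a)^3\psi^2$ is analytic in the interior, tends to zero at the boundary, and has bounded first and second derivatives. The Hessian of the entropy is uniformly negative definite, so adding a small multiple of $f$ to $U_s$ preserves regularity. It also preserves (2), because $f$ and $\nabla f$ vanish at every $u_{k,s}$. The other states are unchanged, so the new expert is not affinely equivalent to the old one. ■

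## Appendix B. Proof of Theorem 11

### B.1. Stability

The spectral conditions in (S) amount to the nonvanishing of a determinant, a discriminant and the observability determinants of $(D_s,L^u)$ on $X$, all polynomials in $u$. They therefore hold for $\bar L$ for almost every $\bar u$. Fix a reward for which they hold and which is not exceptional in Appendix A.4. Constants below may depend on the true expert, but they are uniform over competitors in $\mathcal E$.

**Lemma 18** *Suppose that $(\hat\gamma,\hat U)\in\mathcal E$ has a policy with $\sup_k\|\hat u_k-u_k\|\le\varepsilon$, where $\varepsilon>0$ is small. Then*
$$|\hat\gamma-\gamma|\le C\sqrt\varepsilon,\qquad d(U,\hat U)\le Ce^{-c\sqrt{\log(1/\varepsilon)}}.$$

**Proof** Put $\eta=\sqrt\varepsilon$. Let $\theta$ be the spectral radius of $A$, and let $\xi_\mu$ be the eigencomponents of $\xi$. Then
$$\delta^{(1)}_{k,s}=\gamma Q_s^{-1}\sum_{\mu\in\Sigma}(\gamma\mu)^kD_s\xi_\mu,$$
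and every coefficient is nonzero. Also $\delta_k=\delta_k^{(1)}+o(\theta^k)$. Inverting a Vandermonde matrix gives $C_1>1$ such that, for all $s$ and all large $k$,
$$|\delta_{k,s}|\le C_1\theta^k,\qquad\max_{k\le l<k+n}|\delta_{l,s}|\ge\theta^k/C_1.\tag{11}$$

*Step 1: finitely many orders.* The competitor satisfies (2) for the true policy up to errors $O(\varepsilon)$. Define $\hat b$ by expanding $\hat U$ at the true $\bar u$. Then (4), (5) and (9) also hold up to $O(\varepsilon)$, and $R$ is holomorphic and uniformly bounded on a fixed neighborhood of zero.

Substitute $z_k=R(\delta_k,\dots,\delta_{k+n-1})$ for $\hat x_k$ in (5). The residuals are $O(\varepsilon)$ and are expandable with uniform constants. By Lemma 13, each of their parts is $O(\eta)$. Writing $z_k^{(1)}=\sum_\mu(\gamma\mu)^k\zeta_\mu$, we get
$$(\gamma\mu I-\hat\gamma\bar L)\zeta_\mu=O(\eta),\qquad\hat\gamma D_s\zeta_\mu=\gamma\hat Q_sQ_s^{-1}D_s\xi_\mu+O(\eta).$$
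Since $\hat Q_s\ge1$, the vectors $\zeta_\mu$ are bounded away from zero. As $\bar L$ is diagonalizable, each $\gamma\mu$ is within $O(\eta)$ of $\hat\gamma\Sigma$. The largest and smallest moduli give $\hat\gamma-\gamma=O(\eta)$. Next, $\zeta_\mu$ is within $O(\eta)$ of a multiple of $\xi_\mu$. Hence $\hat Q_s=\kappa Q_s+O(\eta)$ for all $s$, with one bounded real $\kappa$.

Apply the induction of Appendix A.4, Step 4, to $\tilde b=\hat b-\kappa b$ and $z-\kappa x$. Each stage inverts a fixed injective linear map on a finite-dimensional space, so errors $O(\eta)$ produce errors $O(\eta)$. Every fixed Taylor coefficient of $\tilde b$ is therefore $O(\eta)$.

*Step 2: an inequality for the remainder.* Choose $\alpha\ge2$ bounding the norm of $(\gamma L^{u_k})^{-1}$ on $X$ for large $k$, and choose $j_0\ge2$ with $\theta^{j_0}\le\alpha^{-2}$. Let $F$ be $\tilde b$ with its terms of order at most $j_0$ removed, and let $w_k=\hat x_k-\kappa x_k\in X$. Then
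$$w_{k+1}=\gamma L^{u_k}w_k+F(\delta_k)+O(\eta),\qquad F_s'(\delta_{k,s})=-\gamma D_sw_k+O(\eta).$$
The argument for (9) gives $\|w_k\|\le C(\eta+\theta^{j_0k})$ for large $k$. Run the first equation backward from time $k+M$, where $\alpha^{-2M}$ is comparable to $\eta$. Substituting into the second equation gives, for all large $k$,
$$|F'_s(\delta_{k,s})|\le C\sqrt\eta+C\sum_{i\ge0}\alpha^i\|F(\delta_{k+i})\|.\tag{12}$$

*Step 3: a scale at which one term dominates.* Let $a_j$ be the largest modulus, over $s$, of the coefficient of order $j$ in $F_s'$. Then $a_j=0$ for $j<j_0$, and $a_j\le C\rho^{-j}$ for a fixed positive $\rho<\min_s\min(\bar u_s,1-\bar u_s)$. Let $J$ be large, and assume that $a_0,\dots,a_{2J}$ are not all zero, since otherwise the conclusion of this step is immediate.

The index attaining $\max_{j\le2J}a_jt^j$ changes at most $2J$ times as $t>0$ increases. For a sufficiently large constant $C_2$, there is thus an integer $k\in[C_2J,2C_2J]$ such that one index $h$ attains the maximum throughout $[\theta^k/(4C_1),4C_1\theta^k]$. Consequently,
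$$a_jt^j\le4^{-|j-h|}a_ht^h\qquad(j\le2J,\ \ \theta^k/C_1\le t\le C_1\theta^k).$$
In this range of $t$, the terms with $j>2J$ sum to $O(\tau)$, where $\tau=(C_1\theta^k/\rho)^{2J}$.

Choose $s$ attaining $a_h$, and choose $l$ attaining the maximum in (11). Then
$$|F_s'(\delta_{l,s})|\ge\tfrac13a_h(\theta^k/C_1)^h-C\tau,\qquad\|F(\delta_{l+i})\|\le C\theta^{k+j_0i}\big(a_h(C_1\theta^k)^h+\tau\big).$$
Insert both bounds in (12) at time $l$. Since $\alpha\theta^{j_0}\le\frac12$, we obtain
$$a_h(\theta^k/C_1)^h\le C(\sqrt\eta+\tau)+C\theta^kC_1^{4J}\,a_h(\theta^k/C_1)^h .$$
For large $C_2$, the last term can be absorbed on the left. By the maximality of $h$, for every $j\le J$,
$$a_j\le C(C_1\theta^{-k})^J(\sqrt\eta+\tau)\le e^{CJ^2}\sqrt\eta+e^{-J^2}.$$
Take $J=\lfloor c\sqrt{\log(1/\varepsilon)}\rfloor$ with $c$ small. Together with Step 1, this shows that the Taylor coefficients of $\hat U_s-\kappa U_s$ at $\bar u_s$ of orders $2,\dots,J$ are $O(e^{-J^2})$.

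*Step 4: the whole objective.* We have $\hat U_s-\kappa U_s=(1-\kappa)\mathcal H+\hat f_s-\kappa f_s$. By Cauchy's estimate, the coefficients of order $j$ of $f_s$ and $\hat f_s$ are at most $B2^{-j}$ in modulus. For even $j\ge2$, the coefficient of $\mathcal H$ has modulus
$$\frac{\bar u_s^{\,1-j}+(1-\bar u_s)^{1-j}}{j(j-1)}\ge1 .$$
Taking the even $j\in\{J-1,J\}$ gives $|1-\kappa|\le C2^{-J}$. For $j\ge2$, the coefficient of order $j$ of $\hat U_s-U_s$ is thus at most $C\min(2^{-J}\rho^{-j},2^{-j})$. Summing shows that $\hat U_s-U_s$ is within $\omega=Ce^{-cJ}$ of an affine function in $C^1[0,1]$.

Finally, repeat Appendix A.4, Step 5, for $k\le n$ with errors $O(\omega)$. It gives $\hat U_s-U_s=\phi_s+O(\omega)$ and $\mathcal O\phi=O(\omega)$. Since $\mathcal K=\operatorname{span}\{\mathbf 1\}$, we conclude that $d(U,\hat U)=O(\omega)$. ■

### B.2. Upper Bound

By (S), the probability of each state at each time is bounded below. For large $N$, Hoeffding's inequality and a union bound show that all empirical frequencies are within $N^{-1/3}$ of the true probabilities, with probability at least $1-1/N$. On this event the true expert is feasible, and any feasible expert satisfies $\|\hat u_k-u_k\|_\infty\le2N^{-1/3}$ for $k<T$.

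Because $U_s''\le-1$ throughout $\mathcal E$, every policy in the class is within $C\gamma_+^k$ of its limit at step $k$. Hence
$$\sup_k\|\hat u_k-u_k\|\le C(N^{-1/3}+\gamma_+^T)\le N^{-c}.$$
Lemma 18 now proves part 1. ■

### B.3. Lower Bound

Fix a state $s$ and add to $U_s$ the polynomial
$$F(y)=c_0\,4^{-3J}(y-\bar u_s)^J\prod_{k<J}(y-u_{k,s})^2 .$$
Its modulus on the disc is at most $c_0$. The true expert is interior, so by Cauchy's estimate the new expert belongs to $\mathcal E$ for a small $c_0$ independent of $J$. Since $\inf_ku_{k,s}>0$, we have $|F(0)|\ge e^{-CJ}$. The other states are unchanged, so the two rewards differ by at least $\frac12e^{-CJ}$ modulo constants.

Put $\epsilon_k=|F(u_{k,s})|+|F'(u_{k,s})|$. Then $\epsilon_k=0$ for $k<J$, and $\epsilon_k\le(C\gamma^k)^{J-1}$ for $k\ge J$. Contraction and strong concavity give
$$\|\hat V_{k+1}-V_{k+1}\|_\infty\le\gamma\|\hat V_k-V_k\|_\infty+\epsilon_k,\qquad\|\hat u_k-u_k\|_\infty\le C\|\hat V_k-V_k\|_\infty+\epsilon_k .$$
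Thus $\sum_k\|\hat u_k-u_k\|_\infty\le C\sum_k\epsilon_k\le e^{-cJ^2}$ for large $J$. Coupling the two experts step by step bounds the total variation distance between their laws of $N$ trajectories by $Ne^{-cJ^2}$, at every horizon. The choice $J=\lceil\sqrt{2c^{-1}\log N}\,\rceil$ proves part 2. ■
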